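# The Cost of Strict Feasibility in Free Material Optimization: A Sharp Lower Bound for Randomized Black-Box Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann's feasible sequential convex programming method (SCPF) solves free material optimization (FMO) problems while keeping all analyzed elasticity matrices in a fixed compact set of positive definite matrices. We determine how many structural analyses a method with this property needs. We consider plane FMO with $m$ elements, one load case, one integration point per element and fixed material bounds. The strain-displacement matrix is accessible only through exact analyses.

For relative accuracy $\varepsilon$, the worst-case number of analyses is of order $\min\{m,\varepsilon^{-1/2}\}$. The lower bound holds for randomized methods, on an explicit Gaussian family of problems with dense strain-displacement matrices.

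The difficulty is caused by feasibility. With probability at least $15/16$, a problem of this family is solved to any prescribed accuracy by one analysis of an infeasible design. If infeasible positive definite designs are permitted, every problem is solved by $O(\sqrt m\ln(m/\varepsilon))$ analyses.

The proof identifies the conditional distribution of a Gaussian matrix after adaptively chosen exact linear solves. This distribution is not Gaussian, and we control it by two integrations by parts.

## 1. INTRODUCTION

This paper shows that strict feasibility can raise the number of function evaluations by a polynomial factor, although the feasible set is convex and explicitly known. We study the single-load FMO problem

$$
\begin{array}{lll}
\min\limits_E & C(E):=f^TK(E)^{-1}f, & K(E):=B^TEB,\\
\text{s.t.} & E_i\succeq\underline\nu I,\quad \operatorname{tr}E_i\le\overline\nu, & i=1,\dots,m,\\
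&\sum_{i=1}^m\operatorname{tr}E_i\le vm.
\end{array}\tag{1.1}
$$

This is problem (6.24) of Lehmann [10] with one load and one integration point per element. The design $E$ is block diagonal with symmetric $3\times3$ blocks $E_i$. The strain-displacement matrix $B\in\mathbb R^{3m\times p}$ has full column rank, and $f\ne0$ is the load. The material bounds satisfy $0<3\underline\nu<v<\overline\nu$. They are fixed throughout, and constants may depend on them.

SCPF extends the method of moving asymptotes of Svanberg [18] and its line search version, see Zillober [21]. It passes reformulations of $E_i\succeq\underline\nu I$ and box constraints to each subproblem, so the compliance $C$ is evaluated only where they hold. Lehmann proves a global convergence result for convex feasibility constraints, without a rate. She lists filter methods and further active set strategies as possible improvements. We ask what any modification can achieve as long as it remains strictly feasible and sees $B$ only through analyses.

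The contrast of a design is the ratio of its largest to its smallest eigenvalue. A strictly feasible method analyzes designs of bounded contrast. We obtain three results.

1. Randomized methods with bounded contrast need order $\min\{m,\varepsilon^{-1/2}\}$ analyses, and this order is attained (Corollary 4.1). The lower bound holds on random problems whose distribution does not depend on the method (Theorem 4.1).
2. With probability at least $15/16$, one analysis of contrast $\kappa$ solves such a random problem to accuracy $O(1/\kappa)$ (Theorem 4.2).
3. Without a bound on the contrast, $O(\sqrt m\ln(m/\varepsilon))$ analyses suffice for every problem (Theorem 4.3). For $\varepsilon=m^{-2}$, strict feasibility therefore raises the worst-case count from $O(\sqrt m\ln m)$ to $\Theta(m)$.

The main contribution is the lower bound. Its matrices $B$ are dense and do not come from a mesh. It limits methods that treat the analysis as a black box, as SCPF does.

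Several other algorithms for (1.1) and related problems are known. Stingl, Kočvara and Leugering [17] use matrix-valued asymptotes. Kočvara, Nesterov and Xia [9] apply a primal-dual subgradient method. Nishioka and Kanno [14] give an accelerated method with feasible evaluations for robust truss design. For interior point methods in structural design, see Ben-Tal and Nemirovski [2] and Kočvara and Mohammed [8]. Our worst-case upper bounds adapt standard accelerated and interior point methods.

The closest published lower bounds concern matrix-vector products. Nemirovski [12] treats deterministic methods for linear equations. Braverman, Hazan, Simchowitz and Woodworth [3] show that randomized methods need $\Omega(n/(\log^2n\log\log n))$ products to solve a system of size $n$ to polynomial accuracy. Dereziński, Epperly and Meyer [5] obtain the sharp dependence on the condition number in the product model. Woodworth and Srebro [20] admit Euclidean proximal steps, but their randomized bounds use nonquadratic functions in a dimension much larger than the number of queries.

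We take from [3] the idea of exploiting the small singular values of a Gaussian matrix. The argument there uses that the unobserved part of the matrix remains Gaussian. This fails for an analysis, whose exact answer depends on the whole matrix. We show that each answer weights the conditional density by a determinant, much as in the Kac–Rice formula. We then apply integration by parts for resolvents, see Pastur and Shcherbina [15], to the weighted density. A second integration by parts controls the weight without a logarithmic loss. We know of no earlier lower bound linear in the dimension for randomized methods using such exact solves.

Section 2 defines the model and states the results we quote. Section 3 proves a lower bound for Gaussian linear systems. Section 4 transfers it to FMO and gives the upper bounds.

## 2. BASIC DEFINITIONS AND KNOWN RESULTS

We denote the feasible region of (1.1) by $\mathbb F$ and the optimal value by $C^\star$. We set $\kappa_0:=\overline\nu/\underline\nu$. The principle of minimum complementary energy states that

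$$
C(E)=\min\{\sigma^TE^{-1}\sigma\mid B^T\sigma=f\},\tag{2.1}
$$

with minimizer $\sigma=EBK(E)^{-1}f$.

**Definition 1.** *An analysis is specified by a block diagonal design $E\succ0$, a force $g\in\mathbb R^p$ and an initial stress $r\in\mathbb R^{3m}$. It returns the exact displacement $u$ and strain $Bu$, where*

$$
K(E)u=g+B^Tr.\tag{2.2}
$$

*Its contrast is $\lambda_{\max}(E)/\lambda_{\min}(E)$.*

The choice $g=f$, $r=0$ yields the compliance and its gradient. Other right-hand sides cover adjoint solves.

**Definition 2.** *A method knows $m$, $f$ and the material bounds, but not $B$. It performs $T$ analyses and returns a design $E\in\mathbb F$. Each choice is a Borel function of $f$, the previous answers and a random seed. The method is $\kappa$-feasible if all its analyses have contrast at most $\kappa$. It reaches accuracy $\varepsilon$ if $C(E)\le(1+\varepsilon)C^\star$.*

A method that analyzes only designs in $\mathbb F$ is $\kappa_0$-feasible. SCPF keeps all matrix entries below a bound $\overline e$, see (7.31) in [10]. Its analyses therefore have contrast at most $3\overline e/\underline\nu$, whatever asymptotes, line search or active set strategy it uses.

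The first known result is needed to construct the random problems.

**Lemma 2.1** (Kashin [7], see also [11]). *There is an absolute constant $C_0\ge1$ with the following property. For every $k$ there is a matrix $U_0\in\mathbb R^{k\times2k}$ with orthonormal rows such that each $s\in\mathbb R^k$ equals $U_0y$ for some $y$ with $\|y\|_\infty\le C_0\|s\|/\sqrt{2k}$.*

The other two results are used only in Theorem 4.3.

**Lemma 2.2** (Nesterov [13], Beck and Teboulle [1]). *Let $\Phi$ be convex with $L$-Lipschitz gradient, and let $\sigma^\star$ minimize it over a closed convex set. Starting from $\sigma^{(0)}$, the accelerated projected gradient method has error at most $2L\|\sigma^{(0)}-\sigma^\star\|^2/(k+1)^2$ after $k\ge1$ projections.*

**Lemma 2.3** (Renegar [16], Section 2.4). *Let a bounded convex domain $\mathcal D$ have a self-concordant barrier with parameter $\vartheta$. Let $w'\in\mathcal D$ and $\lambda\in(0,1]$ satisfy $w'+\lambda(w'-w)\in\overline{\mathcal D}$ for all $w\in\mathcal D$. Starting from $w'$, the barrier method minimizes a linear function up to $\varepsilon'\in(0,1)$ times its range in $O(\sqrt\vartheta\ln(\vartheta/(\lambda\varepsilon')))$ iterations. Each iteration solves a bounded number of systems with the Hessian of the barrier.*

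## 3. A LOWER BOUND FOR GAUSSIAN LINEAR SYSTEMS

### 3.1 Notation and Analysis

We regard $\mathbb C^n$ as $\mathbb R^{2n}$ with inner product $\operatorname{Re}x^*y$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. The spectral, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Determinants, gradients and divergences refer to the real structure.

Let $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ have independent entries with density $\pi^{-1}e^{-|z|^2}$. We define a skew-symmetric operator on $\mathbb C^n\times\mathbb C^n$ by

$$
S(A)(s,u):=n^{-1/2}(-A^*u,\ As).
$$

Fix $\kappa\ge1$. An algorithm is given $b$, makes $T\ge1$ adaptive queries and returns $x\in\mathbb C^n$. Its choices are Borel and may be randomized. There are two kinds of queries.

- A *solve* is specified by a vector $g$ and a real-linear symmetric operator $W\succeq\kappa^{-1/2}I$. It returns $z=(s,u):=(W+S(A))^{-1}g$.
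- A *product* is specified by $z=(s,u)$ and returns $S(A)z$.

In both cases the algorithm learns a pair $(s,u)$ together with $As$ and $A^*u$. Since $S(A)$ is skew-symmetric,

$$
\det(W+S(A))>0,\qquad\|(W+S(A))^{-1}\|\le\sqrt\kappa.\tag{3.1}
$$

The bounds will depend on $\kappa$ through

$$
\chi:=\min\{\kappa,\ \sqrt\kappa\,(1+\ln n)\}.\tag{3.2}
$$

The matrix $G:=[A\ \ b]\in\mathbb C^{n\times(n+1)}$ has rank $n$ almost surely. Let $\theta$ be a unit vector in its kernel, and let

$$
G^+:=G^*(GG^*)^{-1},\qquad\Lambda:=\operatorname{tr}(GG^*)^{-1}=\|G^+\|_F^2.
$$

For $\eta>0$ we define

$$
\Gamma:=(GG^*+\eta I)^{-1},\qquad Y:=\Gamma G,\qquad\Theta:=I-G^*\Gamma G.
$$

Then $0\preceq\Theta\preceq I$, and $\Theta\to\theta\theta^*$ as $\eta\to0$. Moreover, $\|Y\|\le\sqrt\Lambda$ and $\|Y\|_*\le\|G^+\|_*$. The derivatives in a direction $\Delta$ are

$$
d\Gamma[\Delta]=-\Gamma\Delta Y^*-Y\Delta^*\Gamma,\qquad dY[\Delta]=\Gamma\Delta\Theta-Y\Delta^*Y.\tag{3.3}
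$$

Let $P$ and $Q$ be orthogonal projections onto complex subspaces of $\mathbb C^n$ and $\mathbb C^{n+1}$. On the space $\{\Delta\mid\Delta=P\Delta Q\}$, a map $\Delta\mapsto PF\Delta F'Q$ has real trace $2\operatorname{Re}(\operatorname{tr}(PF)\operatorname{tr}(F'Q))$. Every conjugate-linear map has real trace zero, which is our reason for using complex matrices. On this space, (3.3) gives

$$
\operatorname{div}(PYQ)=2\operatorname{tr}(P\Gamma)\operatorname{tr}(Q\Theta).\tag{3.4}
$$

### 3.2 Preliminary Results

We first collect the moments needed in Lemma 3.3 and Theorem 3.1.

**Lemma 3.1.** *We have $\mathbb E\Lambda=n$, $\ \mathbb E\Lambda^{-1}\le2/n$, $\ \mathbb E\|A\|\le3\sqrt n$ and $\mathbb E\|G^+\|_*\le\frac32\sqrt n\,(1+\ln n)$.*

*Proof.* Let $d_i$ be the distance from row $i$ of $G$ to the span of the other rows. Then $\Lambda=\sum_id_i^{-2}$, see Tao and Vu [19]. Each $d_i^2$ has density $te^{-t}$, so $\mathbb Ed_i^{-2}=1$ and $\mathbb Ed_i^2=2$. Together with $\Lambda^{-1}\le n^{-2}\sum_id_i^2$, this proves the first two claims.

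A real standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$, see [4]. Splitting $A$ into real and imaginary parts gives $\mathbb E\|A\|\le2\sqrt{2n}$.

Gaussian integration by parts gives $\mathbb E\operatorname{div}Y=2\mathbb E\langle G,Y\rangle\le2n$. We apply (3.4) with $P=I$, $Q=I$ and use $\operatorname{tr}\Theta=1+\eta\operatorname{tr}\Gamma$. This yields $\eta\,\mathbb E(\operatorname{tr}\Gamma)^2\le n$. Hence

$$
\mathbb E\operatorname{tr}\Gamma\le\min\{n,\ \sqrt{n/\eta},\ n/\eta\}.
$$

Splitting the following integral at $1/n$ and $n$, we get

$$
\mathbb E\|G^+\|_*=\frac1\pi\int_0^\infty\frac{\mathbb E\operatorname{tr}\Gamma}{\sqrt\eta}\,d\eta\le\frac{\sqrt n}{\pi}(4+2\ln n).\qquad\square
$$

For the rest of Section 3.2 the algorithm is deterministic and $T<n$. Let $(s_j,u_j)$ be the pair learned in query $j$. Let $R_t$ be the complex span of $s_1,\dots,s_t$, and let $L_t$ be that of $u_1,\dots,u_t$. The matrices consistent with the first $t$ answers form an affine space $\mathcal A_t$ with direction

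$$
\mathcal T_t:=\{\Delta\in\mathbb C^{n\times n}\mid\Delta R_t=0,\ \Delta^*L_t=0\}.
$$

The next lemma describes the distribution of $A$ within this space.

**Lemma 3.2.** *Given $b$ and the first $t\le T$ answers, $A$ almost surely has a density on $\mathcal A_t$ proportional to*

$$
\exp\left(-\|A\|_F^2+\varphi_t(A)\right),\qquad\varphi_t(A):=\sum_{j\in I_t}\ln\det(W_j+S(A)).
$$

*Here $I_t\subseteq\{1,\dots,t\}$ is a set of indices of solves, determined by $b$ and the answers.*

*Proof.* The claim holds for $t=0$. We condition on $b$ and the first $t-1$ answers, which fixes query $t$. A product reveals a linear function of $A$, so the density is only restricted to $\mathcal A_t$.

Consider a solve. Let $M:=W+S(A)$ and $z(A)=(s,u):=M^{-1}g$. The map $z$ is real analytic on $\mathcal A_{t-1}$, with

$$
dz[\Delta]=-M^{-1}S(\Delta)z,\qquad\Delta\in\mathcal T_{t-1}.\tag{3.5}
$$

Let $s'$ and $u'$ be the components of $s$ and $u$ orthogonal to $R_{t-1}$ and $L_{t-1}$. Then $S(\Delta)z=n^{-1/2}(-\Delta^*u',\Delta s')$.

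*Degenerate case.* If $s'$ and $u'$ both vanish identically, then $z$ is constant and the distribution does not change.

It is impossible that only one of them vanishes identically. Suppose that $s'\equiv0$ and that $u'\ne0$ at some point. Choose $0\ne\xi\perp R_{t-1}$ and $\Delta=u'\xi^*\in\mathcal T_{t-1}$. The symmetric part of $M^{-1}$ is positive definite, so

$$
\langle(\xi,0),dz[\Delta]\rangle=n^{-1/2}\|u'\|^2\,\langle(\xi,0),M^{-1}(\xi,0)\rangle>0.
$$

This contradicts $s'\equiv0$. The case $u'\equiv0$ is analogous.

*Regular case.* Otherwise $s'\ne0$ and $u'\ne0$ on an open set of full measure, which is a union of level sets of $z$. On this set the kernel $\mathcal T_t$ of $dz$ has constant dimension. Thus $z$ has constant rank, and its image is a countable union of manifolds.

By the coarea formula, see Federer [6], 3.2.22, the conditional density on a level set is proportional to the previous density divided by $J(A)$. Here $J(A)$ is the product of the nonzero singular values of $dz$.

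Let $\mathcal Y$ be the range of the map $\Delta\mapsto S(\Delta)z$ on $\mathcal T_{t-1}$, and let $j(z)$ be the product of its nonzero singular values. Both depend only on $z$. Write $\operatorname{vol}(N|\mathcal Y)$ for the factor by which an operator $N$ scales volumes in $\mathcal Y$. By (3.5) and Jacobi's identity for complementary minors, applied to $MM^T$,

$$
J(A)=j(z)\operatorname{vol}(M^{-1}|\mathcal Y)=j(z)\,\frac{\operatorname{vol}(M^T|\mathcal Y^\perp)}{\det M}.\tag{3.6}
$$

For $\xi\perp R_t$ and $\zeta\perp L_t$, the matrix

$$
\Delta=\frac{\zeta s'^*}{\|s'\|^2}-\frac{u'\xi^*}{\|u'\|^2}
$$

lies in $\mathcal T_{t-1}$ and satisfies $S(\Delta)z=n^{-1/2}(\xi,\zeta)$. Hence $\mathcal Y^\perp\subseteq R_t\times L_t$.

The restriction of $M^T=W-S(A)$ to $R_t\times L_t$ is constant on $\mathcal A_t$. By (3.6), $1/J(A)$ is therefore proportional to $\det M$ on $\mathcal A_t$. We set $I_t:=I_{t-1}\cup\{t\}$. $\square$

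We write $\varphi:=\varphi_T$ and $D:=\nabla\varphi(A)$. With $M_j:=W_j+S(A)$, the first two derivatives of $\ln\det M_j$ are the real traces of

$$
M_j^{-1}S(\Delta)\qquad\text{and}\qquad-M_j^{-1}S(\Delta)M_j^{-1}S(\Delta').
$$

Each singular value of $n^{-1/2}\Delta$ occurs four times among those of the real operator $S(\Delta)$. Hence (3.1) implies, for all $A$,

$$
\|D\|\le d:=4T\sqrt{\kappa/n},\qquad|\nabla^2\varphi[\Delta,\Delta']|\le\frac{4T\kappa}n\,\|\Delta\|_F\|\Delta'\|_F.\tag{3.7}
$$

Where necessary, we extend $n\times n$ matrices by a zero last column. Let $P$ be the projection onto $L_T^\perp$. Let $Q$ be the projection onto the orthogonal complement in $\mathbb C^{n+1}$ of the vectors

$$
e_{n+1},\qquad(x,0),\qquad(s_j,0),\qquad G^*u_j,\qquad j=1,\dots,T.
$$

Both projections are determined by $b$ and the answers. They satisfy

$$
\{\Delta\mid\Delta=P\Delta Q\}\subseteq\mathcal T_T,\qquad PGQ=GQ,\qquad n-2T-1\le\operatorname{tr}Q\le n.\tag{3.8}
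$$

Let $Z=PZQ$ be a smooth bounded vector field with bounded derivative. We integrate by parts on $\mathcal A_T$ using Lemma 3.2 and then take expectations. This gives

$$
\mathbb E\operatorname{div}Z=\mathbb E\langle2A-D,Z\rangle.\tag{3.9}
$$

In the divergence, $P$, $Q$ and the function $\varphi$ are held fixed.

We will apply (3.9) to $X:=PYQ$. The following lemma bounds the term caused by the determinants.

**Lemma 3.3.** *For every $\eta>0$ we have $\mathbb E\langle D,X\rangle\le28\,T\chi$.*

*Proof.* By (3.7) and Lemma 3.1,

$$
\mathbb E\langle D,X\rangle\le d\,\mathbb E\|G^+\|_*\le6T\sqrt\kappa\,(1+\ln n).
$$

To obtain the bound without logarithm, we construct a field whose divergence contains $\langle D,X\rangle$. We define

$$
\rho:=\frac{P\Gamma P}{\operatorname{tr}(P\Gamma)},\qquad Z:=\rho DQ.
$$

Here $P\ne0$ because $T<n$. The matrix $\rho$ is positive semidefinite with trace one, so $\|Z\|_*\le d$. For $\Delta=P\Delta Q$, (3.3) gives

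$$
d\rho[\Delta]=-\rho\Delta X^*-X\Delta^*\rho+2\langle\rho X,\Delta\rangle\rho,
$$

and therefore

$$
dZ[\Delta]=\underbrace{-\rho\Delta X^*DQ}_{\text{(a)}}\ \underbrace{-\,X\Delta^*Z}_{\text{(b)}}+\underbrace{2\langle\rho X,\Delta\rangle Z}_{\text{(c)}}+\underbrace{\rho\,(\nabla^2\varphi\,\Delta)\,Q}_{\text{(d)}}.
$$

All four maps are bounded for fixed $\eta$. We compute their real traces.

(a) The trace is $-2\langle D,X\rangle$, since $\operatorname{tr}\rho=1$.

(b) The map is conjugate-linear, so the trace is zero.

(c) The trace is $2\langle\rho X,Z\rangle\le2d\|Y\|$.

(d) The map is the Hessian of $\varphi$ followed by $\Delta\mapsto\rho\Delta Q$. The latter is positive semidefinite with real trace $2\operatorname{tr}Q\le2n$. By (3.7), the trace of (d) is at most $8T\kappa$.

Moreover, $\langle2A-D,Z\rangle\ge-(2\|A\|+d)d$. We insert these estimates into (3.9) and use $\mathbb E\|Y\|\le\sqrt n$. We get

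$$
2\,\mathbb E\langle D,X\rangle\le2d\sqrt n+8T\kappa+6d\sqrt n+d^2=32T\sqrt\kappa+8T\kappa+\frac{16T^2\kappa}n\le56\,T\kappa.\qquad\square
$$

### 3.3 The Lower Bound

We can now show that the kernel of $G$ stays almost orthogonal to the vectors the algorithm has found. This prevents a small residual.

**Theorem 3.1.** *For every randomized algorithm with $T\ge1$ queries and every $\delta>0$,*

$$
\mathbb P\left(\|Ax-b\|\le\delta\right)\le4\delta^2+\sqrt{72\,T\chi/n}.
$$

*Proof.* The claim is trivial for $T\ge n$. By conditioning on the seed, we may assume that the algorithm is deterministic.

By (3.8),

$$
\langle A,X\rangle=\langle G,X\rangle=\langle GQ,Y\rangle=\operatorname{tr}Q-\operatorname{tr}(Q\Theta).
$$

Hence (3.4) and (3.9) yield

$$
\mathbb E\left[\operatorname{tr}(P\Gamma)\operatorname{tr}(Q\Theta)\right]=\mathbb E\operatorname{tr}Q-\mathbb E\operatorname{tr}(Q\Theta)-\tfrac12\mathbb E\langle D,X\rangle.
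$$

We use $\operatorname{tr}(P\Gamma)\le\Lambda$, (3.8) and Lemma 3.3, and let $\eta\to0$. Dominated convergence gives

$$
\mathbb E\left[\Lambda\|Q\theta\|^2\right]\ge n-2T-2-14T\chi\ge n-18T\chi.
$$

Let $\omega:=\|(I-Q)\theta\|^2$. Since $\mathbb E\Lambda=n$, we obtain $\mathbb E[\Lambda\omega]\le18T\chi$. By the Markov and Cauchy–Schwarz inequalities,

$$
\mathbb P(\omega>\tfrac12)\le\sqrt2\,\mathbb E\sqrt\omega\le\left(2\,\mathbb E[\Lambda\omega]\,\mathbb E\Lambda^{-1}\right)^{1/2}\le\sqrt{72\,T\chi/n}.\tag{3.10}
$$

Now let $\omega\le\frac12$. The vector $y:=(x,-1)$ satisfies $Gy=Ax-b$ and $Qy=0$. We decompose it orthogonally as $y=\alpha\theta+G^+Gy$. Then

$$
|\alpha|^2=|\theta^*y|^2\le\omega\|y\|^2\le\tfrac12\|y\|^2,
$$

which implies $|\alpha|\le\|G^+Gy\|\le\sqrt\Lambda\,\|Gy\|$. The last component of the decomposition gives

$$
1\le\left(\sqrt\Lambda\,|\theta_{n+1}|+\|e_{n+1}^*G^+\|\right)\|Ax-b\|.
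$$

We have $\sum_j\Lambda|\theta_j|^2=\sum_j\|e_j^*G^+\|^2=\Lambda$, and the columns of $G$ are exchangeable. Each summand in the bracket therefore has second moment $n/(n+1)\le1$. So the bracket is at least $1/\delta$ with probability at most $4\delta^2$. Together with (3.10) this proves the theorem. $\square$

## 4. THE COST OF STRICT FEASIBILITY

### 4.1 A Family of Random Problems

We define the constants

$$
h:=\tfrac12\min\{v-3\underline\nu,\ \overline\nu-v\},\qquad C_1:=\sqrt2\,C_0,\qquad c_0:=\frac h{10\overline\nu},\qquad c_1:=\left(\frac h{32C_1\overline\nu}\right)^2.
$$

Let $1\le n\le c_0m$. We divide the elements into $m_1:=m-2n$ main elements and $2n$ secondary elements. Since $c_0\le1/10$, we have $m_1\ge8n$ and $m_1\ge m/2$. The number

$$
\bar k:=\underline\nu+(v-3\underline\nu)\,m/m_1
$$

lies between $v-2\underline\nu$ and $v-2\underline\nu+h$. Hence

$$
\underline\nu+h\le\bar k\le\overline\nu-2\underline\nu-h,\qquad m_1(\bar k+2\underline\nu)+6n\underline\nu=vm.\tag{4.1}
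$$

Take $U_0\in\mathbb R^{2n\times4n}$ from Lemma 2.1, and let $q:=\lfloor m_1/(8n)\rfloor$. We form $U\in\mathbb R^{2n\times m_1}$ from $q$ copies of $(2q)^{-1/2}(U_0,-U_0)$, followed by zero columns. Its rows are orthonormal, and $U\mathbf 1=0$ for the vector $\mathbf 1$ of ones.

We repeat the vector from Lemma 2.1 with the same signs and scaling, and use $8nq\ge m_1/2$. For each $s\in\mathbb R^{2n}=\mathbb C^n$ this gives a vector $y(s)$ with

$$
Uy(s)=s,\qquad\mathbf 1^Ty(s)=0,\qquad\|y(s)\|_\infty\le C_1\|s\|/\sqrt{m_1}.\tag{4.2}
$$

For definiteness, $y(s)$ is the shortest such vector. We set $R:=h\sqrt{m_1}/C_1$ and $\beta:=R/(4\sqrt n)$.

**Definition 3.** *The random problem $\mathcal P(m,n)$ has displacements $(u_0,u)\in\mathbb R\times\mathbb C^n$. Only the first strain component of each element can be nonzero. On the main and secondary elements these components are*

$$
m_1^{-1/2}u_0\mathbf 1+n^{-1/2}U^TA^*u\qquad\text{and}\qquad u,
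$$

*respectively. The load is $f:=(\sqrt{m_1}\,\bar k,\ n^{-1/2}\beta b)$, where $A$ and $b$ are Gaussian as in Section 3.*

The resulting matrix $B$ has full column rank. The stiffness matrix depends only on the entries $k_i:=(E_i)_{11}$.

Let $\sigma'\in\mathbb R^{m_1}$ and $\sigma''\in\mathbb C^n$ denote the first stress components of the main and secondary elements. Equilibrium with $f$ reads

$$
\mathbf 1^T\sigma'=m_1\bar k,\qquad\sigma''=n^{-1/2}(\beta b-AU\sigma').\tag{4.3}
$$

By (2.1), applied to these components, $C(E)$ is the minimum of $\sum_i\sigma_i^2/k_i$ over all $\sigma=(\sigma',\sigma'')$ satisfying (4.3).

For $\|s\|\le R$ we define a design $E(s)$ by $E_i=\operatorname{diag}(\bar k+y_i(s),\underline\nu,\underline\nu)$ on the main elements and $E_i=\underline\nu I$ on the others. It belongs to $\mathbb F$ by (4.1) and (4.2).

The next lemma relates the compliance to the residual of a linear system.

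**Lemma 4.1.**

1. *If $\|s\|\le R$, then $C(E(s))\le m_1\bar k+\|As-\beta b\|^2/(n\underline\nu)$.*
2. *Let $E\in\mathbb F$ have stress $(\sigma',\sigma'')$ under the load $f$, and let $s:=U\sigma'$. Then $C(E)\ge m_1\bar k+\|As-\beta b\|^2/(n\overline\nu)$.*
3. *The event $\mathcal G:=\{\|A^{-1}b\|\le4\sqrt n\}$ has probability at least $15/16$. On $\mathcal G$ we have $C^\star=m_1\bar k$.*

*Proof.* For the first claim, insert $\sigma'=\bar k\mathbf 1+y(s)$ into (4.3).

For the second claim, (4.1) and $E_i\succeq\underline\nu I$ show that the $k_i$ of the main elements sum to at most $m_1\bar k$. By the Cauchy–Schwarz inequality and (4.3), these elements contribute at least $m_1\bar k$ to $C(E)$. The secondary elements contribute at least $\|\sigma''\|^2/\overline\nu$.

For the third claim, note that $|\theta_{n+1}|^2=(1+\|A^{-1}b\|^2)^{-1}$. By unitary invariance,

$$
\mathbb P(|\theta_{n+1}|^2\le t)=1-(1-t)^n\le nt.
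$$

The choice $t=1/(16n)$ gives the probability bound. On $\mathcal G$ the vector $s=\beta A^{-1}b$ has norm at most $R$, so the first two claims give $C^\star=m_1\bar k$. $\square$

To apply Theorem 3.1, we have to express analyses as queries.

**Lemma 4.2.** *An analysis of $\mathcal P(m,n)$ with contrast at most $\kappa$ can be simulated by one solve in the sense of Section 3.1.*

*Proof.* Multiplying $E$ by a positive number only rescales the answer. We may therefore assume $\kappa^{-1/2}\le k_i\le\kappa^{1/2}$.

Let $K'$ and $K''$ be the diagonal matrices of the $k_i$ for the two groups of elements. Let $r'$ and $r''$ be the corresponding first components of $r$, and write $g=(g_0,g'')$. The matrix $\widetilde U:=(m_1^{-1/2}\mathbf 1,\ U^T)$ has orthonormal columns. We put

$$
w:=n^{-1/2}A^*u,\qquad\sigma':=K'\widetilde U(u_0,w)-r',\qquad s:=U\sigma'.
$$

The first equation of (2.2) says that $\widetilde U^T\sigma'=(g_0,s)$. With $H:=(\widetilde U^TK'\widetilde U)^{-1}\succeq\kappa^{-1/2}I$, this becomes

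$$
(u_0,w)=H\left((g_0,s)+\widetilde U^Tr'\right).\tag{4.4}
$$

In particular $w=H's-g'$, where $H'$ is the trailing principal block of $H$ and $g'$ is known. Together with the remaining equations of (2.2), we get

$$
H's-n^{-1/2}A^*u=g',\qquad n^{-1/2}As+K''u=g''+r''.
$$

This is a solve with $W=\operatorname{diag}(H',K'')\succeq\kappa^{-1/2}I$. Its answer $(s,u)$ determines $u_0$ and $w$ by (4.4), and hence all strains. $\square$

### 4.2 Complexity Theorems

We now prove the main result.

**Theorem 4.1.** *Let $1\le n\le c_0m$ and $\kappa\ge\kappa_0$. Let a randomized $\kappa$-feasible method perform $T$ analyses on $\mathcal P(m,n)$, where*

$$
T+1\le\frac n{5000\,\min\{\kappa,\ \sqrt\kappa\,(1+\ln n)\}}.
$$

*Then, with probability at least $3/4$, its output satisfies $C(E)>(1+c_1/n^2)\,C^\star$.*

*Proof.* We append an analysis of the output $E$ under the load $f$. Its contrast is at most $\kappa_0\le\kappa$. It yields $s=U\sigma'$, and we set $x:=s/\beta$. By Lemma 4.2, this defines an algorithm with $T+1$ queries. Theorem 3.1 gives

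$$
\mathbb P\left(\|Ax-b\|\le\tfrac18\right)\le\tfrac1{16}+\sqrt{72/5000}\le\tfrac3{16}.
$$

Thus $\mathcal G$ and $\|Ax-b\|>\frac18$ hold together with probability at least $3/4$. In that case Lemma 4.1 gives

$$
\frac{C(E)-C^\star}{C^\star}>\frac{\beta^2}{64\,n\,\overline\nu\,m_1\bar k}=\frac{h^2}{1024\,C_1^2\,n^2\,\overline\nu\,\bar k}\ge\frac{c_1}{n^2}.\qquad\square
$$

The method may know everything about the problem except $A$. The theorem also holds if products with $B$ and $B^T$ are permitted and counted in $T$, since each costs one product query.

The same problems become easy once the constraints $E_i\succeq\underline\nu I$ may be violated.

**Algorithm 1.** One infeasible analysis for $\mathcal P(m,n)$

*Step 0:* Choose $\kappa>1$.

*Step 1:* Set $E_i:=\underline\nu I$ on the main elements and $E_i:=(\underline\nu/\kappa)I$ on the secondary elements. Analyze this design under the load $f$.

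*Step 2:* Compute $s:=U\sigma'$. Return $E(s)$ if $\|s\|\le R$, and $E(0)$ otherwise.

**Theorem 4.2.** *On the event $\mathcal G$, and hence with probability at least $15/16$, Algorithm 1 reaches accuracy $\kappa_0/\kappa$.*

*Proof.* The stress in Step 1 minimizes $\|\sigma'\|^2+\kappa\|\sigma''\|^2$ subject to (4.3). It satisfies $\|\sigma'\|^2\ge m_1\bar k^2+\|s\|^2$. We compare it with the equilibrium stress $(\bar k\mathbf 1+\beta U^TA^{-1}b,\ 0)$ and get

$$
\|s\|^2+\frac\kappa n\|As-\beta b\|^2\le\beta^2\|A^{-1}b\|^2\le R^2.
$$

So the algorithm returns $E(s)$. By Lemma 4.1, its relative error is at most

$$
\frac{R^2}{\kappa\,\underline\nu\,m_1\bar k}=\frac{h^2}{C_1^2\,\kappa\,\underline\nu\,\bar k}\le\frac{\kappa_0}\kappa.\qquad\square
$$

For accuracy $c_1/n^2$ on $\mathcal P(m,n)$, one analysis of contrast $O(n^2)$ is thus sufficient. By Theorem 4.1, any bounded number of analyses requires contrast $\Omega(n^2/\ln^2n)$.

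It remains to give upper bounds for arbitrary $B$ and $f$.

**Theorem 4.3.** *Let $0<\varepsilon\le1/2$. There are deterministic methods that reach accuracy $\varepsilon$ on every problem (1.1) with*

1. *at most $\min\{3m,\lceil2\sqrt{\kappa_0/\varepsilon}\,\rceil\}$ analyses, all at the design $(v/3)I\in\mathbb F$,*
2. *$O(\sqrt m\ln(m/\varepsilon))$ analyses at positive definite designs of unrestricted contrast.*

*Proof of 1.* Taking the $p\le3m$ unit vectors as forces yields $K^{-1}$ and $BK^{-1}$. This determines $B$ and proves the bound $3m$.

For the other bound, let $\Phi(\sigma):=\min_{E\in\mathbb F}\sigma^TE^{-1}\sigma$. This function is convex, because $\sigma^TE^{-1}\sigma$ is jointly convex. The function $\|\sigma\|^2/\underline\nu-\Phi(\sigma)$ is a maximum of convex quadratics and hence also convex. Therefore $\Phi$ has a $(2/\underline\nu)$-Lipschitz gradient. By (2.1), its minimum subject to $B^T\sigma=f$ is $C^\star$.

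One analysis of the uniform design gives the equilibrium stress $\sigma^{(0)}$ of least norm. A minimizer $\sigma^\star$ thus satisfies

$$
\|\sigma^{(0)}-\sigma^\star\|^2\le\|\sigma^\star\|^2\le\overline\nu\,C^\star.
$$

An analysis with $g=0$ yields $B(B^TB)^{-1}B^Tr$, so each projection costs one analysis. After $T\ge2$ analyses, Lemma 2.2 gives an equilibrium stress with $\Phi(\sigma)\le(1+4\kappa_0/T^2)\,C^\star$. The design attaining $\Phi(\sigma)$ has compliance at most $\Phi(\sigma)$.

*Proof of 2.* Let $k':=(\underline\nu+v/3)/2$. After one analysis we can scale the load so that $C(k'I)=1$. Then $1/\kappa_0\le C^\star\le1$. By (2.1), $C^\star$ is the minimum of $\sum_it_i$ subject to

$$
\begin{pmatrix}E_i&\sigma_i\\\sigma_i^T&t_i\end{pmatrix}\succeq0,\quad i=1,\dots,m,\qquad E\in\mathbb F,\qquad\sum_it_i\le3,\qquad B^T\sigma=f,
$$

where now $\sigma_i\in\mathbb R^3$. The standard logarithmic barrier has parameter at most $8m+2$.

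We start from $E_i=k'I$, $\sigma=\sigma^{(0)}$ and $t_i=\|\sigma_i^{(0)}\|^2/k'+1/m$. All coordinates of feasible points are bounded by a constant. For a small constant $c>0$, changing each coordinate of the starting point by at most $c/m$ preserves all inequalities. Thus Lemma 2.3 applies with $\lambda=\Omega(1/m)$ and $\varepsilon'=\varepsilon/(3\kappa_0)$. It gives $O(\sqrt m\ln(m/\varepsilon))$ iterations.

The Hessian of the barrier is a positive definite block diagonal matrix plus two terms of rank one. By the Woodbury formula, a Newton system reduces to three systems with the block diagonal part. In each of them we eliminate the increments of $E_i$ and $t_i$. What remains has the form

$$
\min\{\tfrac12\tau^T\widetilde E^{-1}\tau-a^T\tau\mid B^T\tau=0\}
$$

with a block diagonal matrix $\widetilde E\succ0$. Its solution is $\tau=\widetilde E(a-Bu)$, where $K(\widetilde E)u=B^T\widetilde Ea$. This is one analysis. $\square$

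Combining the bounds determines the worst-case complexity of strictly feasible methods.

**Corollary 4.1.** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Let $T_\kappa(m,\varepsilon)$ be the least number of analyses with which a randomized $\kappa$-feasible method reaches accuracy $\varepsilon$, with probability at least $1/2$, on every problem (1.1). Then*

$$
\frac{c_2}\kappa\min\{m,\varepsilon^{-1/2}\}-2\ \le\ T_\kappa(m,\varepsilon)\ \le\ \min\left\{3m,\left\lceil2\sqrt{\kappa_0/\varepsilon}\,\right\rceil\right\},
$$

*where $c_2:=\min\{c_0,\sqrt{c_1}\}/5000$.*

*Proof.* The upper bound is the first part of Theorem 4.3. For the lower bound, let $n:=\lfloor\min\{c_0m,\sqrt{c_1/\varepsilon}\}\rfloor$. If $n=0$, there is nothing to prove. Otherwise $c_1/n^2\ge\varepsilon$, and Theorem 4.1 gives $T_\kappa(m,\varepsilon)+1>n/(5000\kappa)$. $\square$

## 5. CONCLUSION AND OUTLOOK

For fixed material bounds, no strictly feasible black-box method for (1.1) improves on the worst-case order $\min\{m,\varepsilon^{-1/2}\}$. This covers all rules for asymptotes, stepsizes, filters and active sets, with or without randomization. At accuracy $m^{-2}$, such a method needs as many analyses, up to a constant factor, as it takes to recover $B$ completely. Interior point methods escape the bound because their Newton systems are analyses of designs outside the feasible set.

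The constants have not been optimized, and the result does not predict the iteration counts reported in [10]. Methods that exploit the sparsity of a known mesh are not covered. Our upper bounds assume one load case and one integration point per element.

Two questions are left open. The first is whether the logarithm can be removed from the factor $\sqrt\kappa\,(1+\ln n)$ in Theorem 4.1. The second is whether randomized methods of unrestricted contrast can use substantially fewer than $\sqrt m$ analyses.

## BIBLIOGRAPHY

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[2] A. Ben-Tal and A. Nemirovski. Potential reduction polynomial time method for truss topology design. *SIAM Journal on Optimization*, 4(3):596–612, 1994.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020. arXiv:1911.02212.

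[4] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I. North-Holland, 2001.

[5] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41(2):334–351, 1977.

[8] M. Kočvara and S. Mohammed. Primal-dual interior point multigrid method for topology optimization. *SIAM Journal on Scientific Computing*, 38(5):B685–B709, 2016.

[9] M. Kočvara, Y. Nesterov, and Y. Xia. A subgradient method for free material design. *SIAM Journal on Optimization*, 26(4):2314–2354, 2016.

[10] S. Lehmann. *A Strictly Feasible Sequential Convex Programming Method*. PhD thesis, Universität Bayreuth, 2011.

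[11] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

[12] A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8(2):153–175, 1992.

[13] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269:543–547, 1983.

[14] A. Nishioka and Y. Kanno. A feasible smoothing accelerated projected gradient method for nonsmooth convex optimization. arXiv:2312.07050, 2023.

[15] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

[16] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[17] M. Stingl, M. Kočvara, and G. Leugering. A sequential convex semidefinite programming algorithm with an application to multiple-load free material optimization. *SIAM Journal on Optimization*, 20(1), 2009.

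[18] K. Svanberg. The method of moving asymptotes – a new method for structural optimization. *International Journal for Numerical Methods in Engineering*, 24:359–373, 1987.

[19] T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Annals of Probability*, 38(5):2023–2065, 2010.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

[21] Ch. Zillober. A globally convergent version of the method of moving asymptotes. *Structural Optimization*, 6(3):166–174, 1993.
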